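# Return Minus Prefix: A Direct Proof of the RUDDER Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a direct proof of the main theorem on RUDDER, the return decomposition method of Arjona-Medina et al. The theorem says that redistributing a delayed reward keeps the optimal policies, and that an optimal return decomposition makes every Q-value equal to an explicitly given expected immediate reward. Earlier proofs first show that the future rewards vanish in expectation and then evaluate the immediate reward. We instead subtract the reward already paid from the return, after which one conditional expectation evaluates the Q-value and the immediate reward together. The proof uses no lemma on future rewards, no Bellman equation, no martingale property, and no independence assumption. It covers random final rewards, predicted returns equal to zero, and off-policy histories.

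## 1 Introduction

When a reward arrives only at the end of an episode, a learner has to find out which earlier actions earned it. Arjona-Medina et al. [1] introduced RUDDER for this task. It splits a prediction of the return into contributions of single time steps and pays the actual return in proportion to them. Their main theorem [1, Theorems 4 and A4] states that (I) the optimal policies are unchanged and (II) for an optimal decomposition, the new Q-values equal the expected immediate rewards, which are expected differences of the old Q-values.

The proof of (II) in [1] has four steps. It evaluates the expected immediate reward (Eqs. A150–A151). It shows by a telescoping sum and nested conditional expectations that the future rewards have mean zero (Eq. A154). It transfers this fact to the Q-values of the next time step (Eq. A155). Finally, it applies the Bellman equation (Eq. A156).

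The conference version [2] observes that the redistributed reward need not be Markov, so the Bellman equation can fail. It characterizes vanishing expected future rewards in a separate theorem and derives the Q-value formula from that theorem. Align-RUDDER [3] extends the characterization to higher-order Markov rewards, and RREDCoT [4] applies it to language models. The future rewards can also be handled through the classical fact that successive conditional expectations of a final reward form a Doob martingale; see [5] for a use of this fact in reward modeling.

The bookkeeping in our proof has several precedents. Reward shaping [6] computes shaped values by subtracting a potential, and look-back advice [7] uses differences of potentials of consecutive state-action pairs. The converse statements in [2, 3] are proved by comparing returns given an initial part of the episode. Closest to our argument, Lin et al. [8] subtract a sub-trajectory reward from the episodic return, in order to approximate the Q-values of an averaged proxy reward up to an offset.

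We apply this subtraction to the realized rewards of a single episode. The remaining return and the immediate reward then contain the same subtracted term, and their other terms have the same conditional mean. This gives both equalities of (II) at once. For (I) we keep the one-line argument of [1].

## 2 Q-Values for Delayed Rewards

Let $\tilde{\mathcal P}$ be a finite, undiscounted Markov decision process (MDP) with time steps $0,\dots,T$. As in [1], the states encode the time, and the only reward is the final reward $Y=\tilde R_{T+1}$, which may be random. We write $X_t=(S_t,A_t)$ for the state-action pair at time $t$ and $X=(X_0,\dots,X_T)$ for the whole sequence. A policy is *optimal* if it maximizes the expected return at time $0$.

Fix a policy $\pi$ with action-value function $\tilde q^\pi$ in $\tilde{\mathcal P}$, and set
$$Q_t=\tilde q^\pi(X_t),\qquad Q_{-1}=0 .$$

In statements about time $t$, the expectation $\mathrm E$ is over episodes in which $\pi$ selects the actions after time $t$. The actions $A_0,\dots,A_t$ may come from $\pi$, as in [1], or from any behavior policy. The second option covers pairs that $\pi$ never visits. We condition only on events of positive probability.

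We need two facts about $\tilde{\mathcal P}$:
$$\mathrm E[Y\mid X_t]=Q_t,\qquad \mathrm E[Y\mid X]=Q_T. \tag{1}$$
The first is the definition of a Q-value when $Y$ is the only reward. The second holds because an MDP draws its last reward from a distribution that depends only on $X_T$.

## 3 Return Decomposition and Redistributed Q-Values

**Return Decomposition.** A *return decomposition* consists of real functions $h_0,\dots,h_T$ of $X$, the contributions. Their sum $g=\sum_{t=0}^T h_t$ is the predicted return. This includes the contributions $h(A_t,\Delta(S_t,S_{t+1}))$ of [1], where $\Delta$ is a difference of states and $\Delta(S_T,S_{T+1})=0$. Following [1], the decomposition is *optimal* for $\pi$ if, with probability one,
$$\sum_{\tau=0}^{t}h_\tau=Q_t\qquad\text{for }0\le t\le T. \tag{2}$$

**Reward Redistribution.** Let $Z=Y/g$ if $g\ne0$, and $Z=1$ if $g=0$. The redistributed rewards are
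$$R_{t+1}=Z\,h_t\quad\text{for }t<T,\qquad R_{T+1}=Y-\sum_{t=0}^{T-1}R_{t+1}. \tag{3}$$
For $g\neq0$ the last reward equals $Zh_T$, so Eq. (3) is exactly the rule $R_{t+1}=Yh_t/g$ of [1]. For $g=0$ that rule is undefined, and Eq. (3) completes it.

The process $\mathcal P$ has the transitions of $\tilde{\mathcal P}$ and the rewards of Eq. (3). Its returns, Q-values, and expected immediate rewards are
$$G_t=\sum_{\tau=t}^{T}R_{\tau+1},\qquad q^\pi(X_t)=\mathrm E[G_t\mid X_t],\qquad r(X_t)=\mathrm E[R_{t+1}\mid X_t].$$
In [1], $\mathcal P$ is called an MDP. We do not need its rewards to be Markov, and when they are, these are the usual definitions. The next theorem is Theorem 4 of [1].

**Theorem 1.** *(I) For every return decomposition, $\mathcal P$ and $\tilde{\mathcal P}$ have the same optimal policies. (II) If the decomposition is optimal for $\pi$, then for $0\le t\le T$*
$$q^\pi(s_t,a_t)=r(s_t,a_t)=\tilde q^\pi(s_t,a_t)-\mathrm E\big[\tilde q^\pi(S_{t-1},A_{t-1})\mid s_t,a_t\big],$$
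*where the last term is zero for $t=0$.*

The complete proof follows Theorem A1 in the appendix. It compares the remaining return $Y-ZQ_{t-1}$ with the immediate reward $ZQ_t-ZQ_{t-1}$.

**Non-Optimal Decompositions.** The same subtraction measures how much reward stays delayed when Eq. (2) holds only at the last step.

**Corollary 1.** *Suppose that $g=Q_T$, and let $g_t=\sum_{\tau=0}^t h_\tau$. Then $q^\pi(X_t)-r(X_t)=Q_t-\mathrm E[g_t\mid X_t]$.*

This is proved as Corollary A1. Given $g=Q_T$, the Q-value therefore equals the expected immediate reward if and only if Eq. (2) holds in conditional mean at that time. Moreover, $|g_t-Q_t|\le\epsilon$ implies $|q^\pi(X_t)-r(X_t)|\le\epsilon$, whatever the length of the delay.

## 4 Discussion and Conclusion

**What is simpler.** The earlier proofs are elementary too, and the gain lies in the steps that disappear. Our proof never takes the expectation of an individual future reward. It never relates the Q-values of $\mathcal P$ at different times, and it does not need $(Q_t)$ to be a martingale. Its only probabilistic tools are Eq. (1) and the law of total expectation. That the expected future reward vanishes, the central intermediate result of [1, 2], is now read off from $q^\pi=r$.

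**Markov rewards.** The proof applies whether or not $\mathcal P$ satisfies the Bellman equation. Appendix A2, which the proof does not use, treats both cases. For optimal contributions of the form used in [1], $\mathcal P$ has the values of an ordinary MDP with reward $r(s,a)$. For general contributions, the Bellman equation can fail while Theorem 1 still holds.

**Conclusion.** The RUDDER theorem follows from conservation of the return within each episode. Applied to the whole episode, conservation gives (I). Applied after removing the rewards already paid, it gives (II).

## References

The bibliography is in Appendix A3.

# Appendix

## A1 Reward Redistribution

### A1.1 Optimal Policies and Q-Values

**Theorem A1.** *(I) For every return decomposition, $\mathcal P$ and $\tilde{\mathcal P}$ have the same optimal policies. (II) If Eq. (2) holds, then for $0\le t\le T$*
$$q^\pi(X_t)=r(X_t)=Q_t-\mathrm E[Q_{t-1}\mid X_t].$$

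*Proof.* (I) By Eq. (3), $G_0=Y$ in every episode. Hence each policy has the same expected return in both processes.

(II) Since $g=Q_T=\mathrm E[Y\mid X]$, we have $\mathrm E[Z\mid X]=1$. The rewards paid before $R_{t+1}$ add up to $ZQ_{t-1}$, so
$$G_t=Y-ZQ_{t-1},\qquad R_{t+1}=\begin{cases}ZQ_t-ZQ_{t-1},&t<T,\\ G_T,&t=T.\end{cases}$$
Take expectations given $X_t$. The term $Y$ becomes $Q_t$ by Eq. (1). The factor $Z$ disappears on conditioning first on $X$, because $Q_{t-1}$ and $Q_t$ are functions of $X$. Thus $G_t$ and $R_{t+1}$ both have conditional mean $Q_t-\mathrm E[Q_{t-1}\mid X_t]$. □

### A1.2 Non-Optimal Return Decompositions

**Corollary A1.** *Suppose that $g=Q_T$, and let $g_t=\sum_{\tau=0}^t h_\tau$. Then $q^\pi(X_t)-r(X_t)=Q_t-\mathrm E[g_t\mid X_t]$.*

*Proof.* For $t=T$ both sides are zero. For $t<T$, Eq. (3) gives $G_t-R_{t+1}=Y-Zg_t$. As before, $\mathrm E[Z\mid X]=1$ and $g_t$ is a function of $X$. Taking expectations given $X_t$ yields the claim. □

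## A2 Markov Property of the Redistributed Reward

### A2.1 Contributions of Single Transitions

Call a state-action sequence *feasible* if it has positive probability under some policy. The next proposition shows that, for the optimal decompositions of [1], Theorem 1 also holds when $\mathcal P$ is read as the ordinary MDP with reward $r(s,a)$.

**Proposition A1.** *Let $h_t=h(A_t,\Delta(S_t,S_{t+1}))$ satisfy Eq. (2) on all feasible sequences. Then $\mathrm E[R_{t+1}\mid X]=h_t=r(X_t)$ under every policy. Consequently, every policy has the same expected return and Q-values in $\mathcal P$ as in the MDP with the same transitions and reward $r(s,a)$.*

*Proof.* We first show that $h_t$ is a function of $X_t$. This is clear for $h_T=h(A_T,0)$. For $t<T$, fix a pair $(s,a)$ at time $t$ and a state $s'$ with $p(s'\mid s,a)>0$. Every feasible history ending in $(s,a)$ can be continued through $s'$, and on that continuation
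$$Q_t-Q_{t-1}=h(a,\Delta(s,s')).$$
The left side does not depend on the continuation, and the right side does not depend on the history. Hence $h_t=Q_t-Q_{t-1}$ is determined by $(s,a)$.

Under every policy, $\mathrm E[Y\mid X]=g$ and $\mathrm E[Z\mid X]=1$. Eq. (3) therefore gives $\mathrm E[R_{t+1}\mid X]=h_t$ for all $t\le T$, and conditioning on $X_t$ gives $h_t=r(X_t)$. The last statement follows from $\mathrm E[G_t\mid X]=\sum_{\tau=t}^T r(X_\tau)$. □

### A2.2 An Example Without the Bellman Equation

That the Bellman equation can fail for general contributions is known from [2]. The following example with $T=1$ makes this explicit.

The actions are $a$ and $b$. From the start state $s_0$, action $a$ leads to state $x$, while $b$ leads to $x$ or $y$ with probability $1/2$ each. In $x$, both actions give final reward $7$. In $y$, action $a$ gives $1$ and action $b$ gives $9$.

Let $\pi$ be uniform in $s_0$ and choose $a$ at time $1$. Then $\tilde q^\pi(s_0,a)=7$ and $\tilde q^\pi(s_0,b)=4$. With $h_t=Q_t-Q_{t-1}$ we have $Z=1$, and $\pi$ generates three episodes:

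| $A_0$ | $S_1$ | Probability | $Y$ | $R_1$ | $R_2$ |
|---|---|---|---|---|---|
| $a$ | $x$ | $1/2$ | $7$ | $7$ | $0$ |
| $b$ | $x$ | $1/4$ | $7$ | $4$ | $3$ |
| $b$ | $y$ | $1/4$ | $1$ | $4$ | $-3$ |

Here $q^\pi(s_0,a)=r(s_0,a)=7$ and $q^\pi(x,a)=r(x,a)=1$, in agreement with Theorem 1. The Bellman equation would instead require $q^\pi(s_0,a)=7+1$. A proof that passes through it therefore cannot cover all contributions allowed in Theorem 1.

## A3 References

[1] J. A. Arjona-Medina, M. Gillhofer, M. Widrich, T. Unterthiner, and S. Hochreiter. RUDDER: Return decomposition for delayed rewards. arXiv:1806.07857, preprint version of 2018.

[2] J. A. Arjona-Medina, M. Gillhofer, M. Widrich, T. Unterthiner, J. Brandstetter, and S. Hochreiter. RUDDER: Return decomposition for delayed rewards. In *Advances in Neural Information Processing Systems 32*, pages 13566–13577, 2019.

[3] V. Patil, M. Hofmarcher, M.-C. Dinu, M. Dorfer, P. Blies, J. Brandstetter, J. A. Arjona-Medina, and S. Hochreiter. Align-RUDDER: Learning from few demonstrations by reward redistribution. In *International Conference on Machine Learning*, 2022. arXiv:2009.14108.

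[4] M. Ielanskyi, K. Schweighofer, L. Aichberger, and S. Hochreiter. RREDCoT: Segment-level reward redistribution for reasoning models. arXiv:2606.06475, 2026.

[5] A. Nikulkov. Reward models are secretly value functions: Temporally coherent reward modeling. arXiv:2604.22981, 2026.

[6] A. Y. Ng, D. Harada, and S. J. Russell. Policy invariance under reward transformations: Theory and application to reward shaping. In *International Conference on Machine Learning*, pages 278–287, 1999.

[7] E. Wiewiora, G. Cottrell, and C. Elkan. Principled methods for advising reinforcement learning agents. In *International Conference on Machine Learning*, pages 792–799, 2003.

[8] H. Lin, H. Wu, J. Zhang, Y. Sun, J. Ye, and Y. Yu. Episodic return decomposition by difference of implicitly assigned sub-trajectory reward. arXiv:2312.10642, 2023.
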